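# A Sharp Validation Threshold for Bilevel Hyperparameter Optimization with Feature-Wise Sparse Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much validation data is needed to learn one $\ell_1$ weight per feature of an elastic net by bilevel optimization. For $n$ training samples and $p\gg n$ Gaussian features with sparse covariance, there is a sharp threshold at

$$m_*=\left(3np^2/\pi^2\right)^{1/3}$$

validation samples. It does not depend on the sparse signal, the noise level, the correlations or the small ridge parameter. Below the threshold, the weights interpolate the validation data, even without using any relevant feature, and one convex quadratic program finds a global minimizer. Above it, we compute the exact limiting validation and test errors of all global minimizers. These are all consistent if and only if $m/m_*\to\infty$, where $m$ is the validation size. For the usual splits and $p$ large enough, we also prove that every stationary point free of gradient starvation is globally optimal, and that a projected gradient method converges linearly from every starting point.

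**Keywords:** Bilevel Optimization, Weighted Elastic Net, Phase Transition, Validation Overfitting, Global Optimality

**MSC Classification:** 90C26, 62J07, 60D05, 65K10

## 1 Introduction

This work concerns the weighted elastic net, that is, the variational model

$$S(\lambda):=\arg\min_{y\in\mathbb R^p}\Big\{\tfrac12\|Ay-b\|^2+\tfrac\alpha2\|y\|^2+\sum_{i=1}^p\lambda_i|y_i|\Big\}.\tag{1}$$

Here $(A,b)\in\mathbb R^{n\times p}\times\mathbb R^n$ is a training sample, $\alpha>0$ is a fixed ridge parameter, and each feature has its own weight $\lambda_i$. The weights are learned from a validation sample $(B,d)\in\mathbb R^{m\times p}\times\mathbb R^m$ through the bilevel problem

$$\min_{\lambda\in\mathbb R^p_+}\ \Phi(\lambda):=\tfrac12\|BS(\lambda)-d\|^2.\tag{2}$$

Pérez-Aros, Vilches and Villacís [1] study this problem, and their experiments correspond to $\lambda_i=n\exp(x_i)$ and $\alpha=1$. Allowing zero weights leaves the infimum unchanged and ensures that it is attained. They argue that feature-wise weights are more expressive than a scalar weight, provided that they can be optimized. The obstacle they identify is *gradient starvation*: implicit differentiation [2] gives no information on the weight of a zero coefficient. Their coderivative calculus restores this information at biactive coordinates.

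This leaves three questions open. How expressive are feature-wise weights? Can (2) be solved globally once starvation is removed? Do its solutions recover the signal? We answer them for high-dimensional Gaussian designs.

The answers involve an unexpected scale, which can be seen as follows. Let $y=S(\lambda)$, $r=b-Ay$ and $a=A^\top r/\|r\|$. The optimality conditions give $a_iy_i\ge0$, so

$$\sum_i|a_i||y_i|\le\|b\|\approx\sqrt n.$$

The $k$ smallest numbers $|a_i|$ have order $k/p$. A unit vector spread over these coordinates therefore uses only $k^{3/2}/p$ of this budget. This suggests that the weights control about $k=(np^2)^{1/3}$ directions freely, far more than $n$ and far fewer than $p$. We prove this with the sharp constant.

### 1.1 On overfitting and global optimality in bilevel learning

Many hyperparameters can overfit a validation set. Lorraine, Vicol and Duvenaud [3] observed this for per-parameter weight decay, and Bao et al. [4] studied it through algorithmic stability. In the oracle inequalities of Feng and Simon [5], each hyperparameter costs about as much as a model parameter. Recent distribution-free bounds for tuning across instances [6, 7] also grow at least linearly with the number of hyperparameters. For (2), such counting asks for $m\gtrsim p$ and does not locate a threshold.

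The closest structural result is due to Červinka [8]. Extending a description of ridge estimators by Chamberlain and Leamer [9], he reduces feature-wise tuning to a problem with one sign condition per feature, and notes that this explains why overfitting can occur. We start from this description and measure the size of the resulting random nonconvex set.

We use the comparison method of Gordon [10] and its convex converse [11, 12]. The new step is to show that one polyhedral piece of the set carries its relevant Gaussian width. For $n=1$ and $\alpha\to0$, the reachable predictions form a convex hull of Cauchy vectors. This is related to the Poisson zero cell, whose high-dimensional face numbers were found by Kabluchko [13].

On the computational side, even tuning a scalar Lasso weight is NP-hard in the worst case [14]. Global guarantees exist for some smooth bilevel models [15]. We know of none for (2) with $p>n$.

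The paper is organized as follows:

- Section 2 recalls the reachable set and two tools from Gaussian analysis.
- Section 3 proves the main result, Theorem 4, which gives the threshold and the limiting errors.
- Section 4 treats computation. Corollary 7 reduces (2) to a convex quadratic program, and Theorem 8 excludes spurious stationary points.
- Section 5 discusses the scope of the results.

## 2 Preliminaries from Convex and Gaussian Analysis

We write $A_i$ and $B_i$ for the columns of $A$ and $B$, $r(y):=b-Ay$ for the training residual, and $\gamma$ for the standard Gaussian measure. Positive constants $c,C$ may change from line to line and may depend on a fixed integer $\Delta\ge1$.

### 2.1 The reachable set

Define

$$K:=\{y\in\mathbb R^p\mid \alpha y_i\text{ lies between }0\text{ and }A_i^\top r(y)\text{ for all }i\}.$$

For $t\in[0,1]^p$, set $D_t:=\alpha^{-1}\operatorname{diag}(t)$ and

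$$y(t):=D_tA^\top(I+AD_tA^\top)^{-1}b.$$

The following description is known in essence [8, 9].

**Lemma 1** *We have $S(\mathbb R_+^p)=K=\{y(t)\mid t\in[0,1]^p\}$ and $r(y(t))=(I+AD_tA^\top)^{-1}b$. Moreover, each $y\in K$ equals $S(\lambda(y))$, where $\lambda(y)_i:=|A_i^\top r(y)-\alpha y_i|$.*

*Proof* We have $y=S(\lambda)$ exactly when $A_i^\top r(y)-\alpha y_i\in\lambda_i\,\partial|\cdot|(y_i)$ for all $i$. This holds for some $\lambda\ge0$ if and only if $y_i(A_i^\top r(y)-\alpha y_i)\ge0$ for all $i$, and then it holds for $\lambda(y)$. These inequalities define $K$. They also say that $y=D_tA^\top r(y)$ for some $t\in[0,1]^p$. Solving this linear equation gives the two formulas. □

Thus $K$ is compact, and (2) amounts to minimizing $\|By-d\|$ over $K$. We call the minimizers *bilevel solutions*. If $b\ne0$, then $0<\|r(y)\|\le\|b\|$ on $K$.

**Definition 1** A weight vector is *tight* if $\lambda=\lambda(S(\lambda))$. For $y^0\in K$, let $\varsigma_i:=\operatorname{sign}(A_i^\top r(y^0))$, with $\operatorname{sign}0:=1$. The *cell* of $y^0$ is the polytope

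$$\mathcal C(y^0):=\{y\mid 0\le\alpha\varsigma_iy_i\le\varsigma_iA_i^\top r(y)\text{ for all }i\}\subset K.$$

Any weight vector can be made tight without changing $S(\lambda)$. In the terminology of [1], tightness means that every zero coefficient is biactive.

### 2.2 Gaussian comparison and uniform deviations

The next lemma is the Gaussian min–max theorem [10], [12, Theorem 3], applied to $\|Gz\|=\max_{\|u\|\le1}u^\top Gz$.

**Lemma 2** *Let $\mathcal Z$ be compact, let $G$ be a standard Gaussian matrix with $m$ rows, and let $\bar g$ and $g'\in\mathbb R^m$ be independent standard Gaussian vectors. Set*

$$V:=\min_{z\in\mathcal Z}\|Gz\|,\qquad V':=\min_{z\in\mathcal Z}\big(\|g'\|\|z\|-\langle\bar g,z\rangle\big)_+.$$

*Then $\mathbb P(V<s)\le2\mathbb P(V'\le s)$ for all $s>0$. If $\mathcal Z$ is convex, then also $\mathbb P(V>s)\le2\mathbb P(V'\ge s)$, and hence $\mathbb P(V>0)\le2\mathbb P(V'>0)$.*

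We also need a law of large numbers that remains accurate on thin sets. A *simple set* is an intersection of at most four open or closed half-spaces. Two linear forms are *dominated* on a set $P$ if their absolute values at each $x\in P$ are at most $\|\Pi x\|$, for some fixed orthogonal projection $\Pi$ of rank at most two. The proof of the next lemma is in Appendix A.

**Lemma 3** *Let $\ell\le p$, $q\le\Delta p$ and $\Lambda:=\log(ep/\ell)$. Let $X_1,\dots,X_q$ be standard Gaussian vectors in $\mathbb R^\ell$ that can be split into at most $2\Delta^2$ classes, each consisting of independent vectors. Put*

$$\operatorname{Err}(P):=\sqrt{p\gamma(P)\ell\Lambda^3}+\ell\Lambda^2.$$

*With probability at least $1-Ce^{-\ell}$, the following hold simultaneously.*

*(i) The matrix $X$ with columns $X_i$ satisfies $\|X\|^2\le Cp$. Every column submatrix satisfies $\|X_I\|^2\le C(\ell+|I|)\Lambda$.*

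*(ii) For every simple set $P$, $\ \big|\#\{i\mid X_i\in P\}-q\gamma(P)\big|\le C\operatorname{Err}(P)$.*

*(iii) For every simple set $P$ and all linear forms $u,u'$ dominated on $P$,*

$$\Big|\sum_{X_i\in P}u(X_i)u'(X_i)-q\int_Puu'\,d\gamma\Big|\le C\operatorname{Err}(P).$$

## 3 The validation threshold for feature-wise sparse models

We consider a sequence of problems indexed by $n\to\infty$, under the following assumptions.

**Assumption 1** The rows of $A$ and $B$ are independent $\mathcal N(0,\Sigma)$ vectors. The matrix $\Sigma$ has unit diagonal and at most $\Delta$ nonzero entries per row, and $\Sigma\succeq\Delta^{-1}I$.

**Assumption 2** We have $b=A\beta+\sigma\xi$ and $d=B\beta+\sigma\xi'$. Here $\beta$ and $\sigma>0$ are deterministic, and $\xi,\xi'$ are standard Gaussian vectors, independent of each other and of $(A,B)$. Moreover,

$$p/n\to\infty,\qquad|\operatorname{supp}\beta|=o(n),\qquad\alpha(1+\|\beta\|/\sigma)=o(n).$$

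Assumption 1 implies $\|\Sigma\|\le\Delta$. It allows banded and block-diagonal covariances, including the strongly correlated hidden–distractor pairs of [1]. The test error of $y$ is $\sigma^2+\|y-\beta\|_\Sigma^2$, where $\|h\|_\Sigma^2:=h^\top\Sigma h$. Limits of random quantities are in probability, and *with high probability* means with probability tending to one.

**Theorem 4** *Under Assumptions 1 and 2, let $m_*:=(3np^2/\pi^2)^{1/3}$ and suppose that $m/m_*\to\tau\in[0,\infty]$.*

*(i) Let $\tau<1$. With high probability, $\min\Phi=0$ and every bilevel solution has at least $m$ nonzero entries. Moreover, some bilevel solution $y$ vanishes on $\operatorname{supp}\beta$ and has $\|y-\beta\|_\Sigma>\sigma$.*

*(ii) Let $\tau>1$, and let $\chi\in[0,2)$ be the unique solution of*

$$\frac{\chi^4}{(1+\chi)^3}=\frac{16}{27\,\tau^3}.\tag{3}$$

*Then, uniformly over all bilevel solutions $\hat y$,*

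$$\frac{\|\hat y-\beta\|^2_\Sigma}{\sigma^2}\to\chi,\qquad\frac{\|B\hat y-d\|^2}{m\sigma^2}\to\frac{(1-\chi/2)^2}{1+\chi}.$$

*If $\tau<\infty$, then with high probability every bilevel solution has at least $c_\tau m$ nonzero entries, where $c_\tau>0$ depends only on $\tau$ and $\Delta$.*

*(iii) We have $\max_{\hat y}\|\hat y-\beta\|_\Sigma/\sigma\to0$ if and only if $\tau=\infty$.*

**Remark 1** Just above the threshold, the test error is about $3\sigma^2$. At $m=2m_*$ it is about $1.82\sigma^2$, while the validation error is about $0.19\sigma^2$. For large $\tau$, $\chi$ decays like $\tau^{-3/4}$. Since $m_*/n\to\infty$, every split with fixed proportions lies below the threshold.

By scaling, we take $\sigma=1$ in the proofs. We use the notation

$$\delta:=(n/p)^{1/3},\quad k:=p\delta,\quad N(y):=\big(1+\|y-\beta\|_\Sigma^2\big)^{1/2},\quad w(\nu,\rho):=\Big(\tfrac{3\sqrt3}2\,\nu\rho^2\Big)^{1/3}.$$

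Thus $\delta\to0$, $n=k\delta^2$ and $m_*=(3/\pi^2)^{1/3}k$. The arithmetic–geometric mean inequality gives $w(\nu,\rho)\le(\nu^2+\rho^2)^{1/2}$, with equality when $\rho^2=2\nu^2$. Elementary minimization gives

$$\sqrt k\,\inf_{\theta>0}\Big\{\theta\nu+\rho\sqrt{\tfrac2{3\pi\theta}}\Big\}=\sqrt{m_*}\,w(\nu,\rho).\tag{4}$$

### 3.1 Estimates uniform in the residual direction

Let $g\sim\mathcal N(0,\Sigma)$ be independent of the data, and put $X_i:=(A_i,g_i)\in\mathbb R^{n+1}$. Join $i\ne j$ by an edge when $\Sigma_{ij}\ne0$. A proper coloring of this graph with $\Delta$ colors shows that Lemma 3 applies to the $X_i$.

For a unit vector $\hat r\in\mathbb R^n$, put $a_i:=A_i^\top\hat r$. We also write $a$ and $g$ for the linear forms on $\mathbb R^{n+1}$ with values $a_i$ and $g_i$ at $X_i$. Under $\gamma$, these forms are independent standard normal variables. For fixed $\theta>0$, define the double wedge $W$ and the vector $f$ by

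$$W:=\{a\,(g-\theta a/\delta)>0\},\qquad f_i:=(g_i-\theta a_i/\delta)\,\mathbf 1_W(X_i).$$

On $W$, the forms $\theta a/\delta$ and $g-\theta a/\delta$ have the sign of $g$ and are bounded by $|g|$. The set $W$ is the union of two simple sets of measure $O(\delta)$. For these sets $\operatorname{Err}=o(k)$, because $n\log^3(1/\delta)=o(k)$.

To evaluate the integrals in Lemma 3(iii), substitute $s=\theta a/\delta$ and use $\mathbb E g_+^3=\sqrt{2/\pi}$, together with

$$\int_0^g(g-s)^2ds=\frac{g^3}3,\qquad\int_0^gs(g-s)\,ds=\frac{g^3}6.$$

Uniformly in $\hat r$, we obtain

$$\frac1k\sum_if_i^2\to\frac2{3\pi\theta},\qquad\frac1{k\delta}\sum_ia_if_i\to\frac1{3\pi\theta^2},\qquad\frac1k\sum_ig_if_i\to\frac1{\pi\theta}.\tag{5}$$

Next, features with small $|a_i|$ are rarely adjacent. Uniformly in $\hat r$,

$$J:=\{i\mid|a_i|\le\delta^{3/4}\}\quad\text{contains }O(k\delta^{1/2})\text{ edges.}\tag{6}$$

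To see this, associate with an edge $\{i,j\}$ the standard Gaussian vector

$$\Big(A_i,\ \frac{A_j-\Sigma_{ij}A_i}{(1-\Sigma_{ij}^2)^{1/2}}\Big)\in\mathbb R^{2n}.$$

Greedy coloring splits the edges into at most $2\Delta^2$ classes in which different edges have no equal or adjacent endpoints. The vectors in one class are independent. Since $|\Sigma_{ij}|\le1-1/\Delta$, the vector of an edge in $J$ lies in a product of two slabs, of measure $O(\delta^{3/2})$. Lemma 3(ii) now gives (6).

Finally, let $U$ be a deterministic set of $o(n)$ indices. The singular value bound recalled in Appendix A gives

$$\|Ah-s\xi\|^2=(1+o(1))\,n\,(\|h\|_\Sigma^2+s^2),\tag{7}$$

uniformly over $s\in\mathbb R$ and vectors $h$ supported in $U$.

### 3.2 An upper bound for the width of the reachable set

**Proposition 5** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that, with high probability, the following hold for all $y\in K$.*

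*(i) There are $\nu\ge1$ and $\rho\ge0$ with $\nu^2+\rho^2=N(y)^2$ and*

$$\langle g,y-\beta\rangle\le\sqrt{m_*}\,\big(w(\nu,\rho)+\varepsilon N(y)\big).$$

*(ii) If $|\operatorname{supp}y|\le c_\varepsilon k$, then $\langle g,y-\beta\rangle\le\varepsilon\sqrt{m_*}\,N(y)$.*

*Proof* Write $h:=y-\beta$, $N:=N(y)$ and $\hat r:=r(y)/\|r(y)\|$. All estimates below are uniform in $y\in K$.

*Step 1 (Separating the signal).* Let $U_j$ be the set of indices within graph distance $j$ of $\operatorname{supp}\beta$. Choose $j_n\to\infty$ so slowly that $|U_{j_n}|=o(n)$. For some $j<j_n$,

$$\|h_{U_{j+1}\setminus U_j}\|^2\le\|h\|^2/j_n.$$

Split $h=h'+h''$ into its parts inside and outside $U_j$. Only the part of $h''$ in $U_{j+1}$ interacts with $h'$, so $\langle h',\Sigma h''\rangle=o(N^2)$. Hence

$$\nu_0:=(1+\|h'\|_\Sigma^2)^{1/2},\qquad\rho_0:=\|h''\|_\Sigma$$

satisfy $\nu_0^2+\rho_0^2=(1+o(1))N^2$. Also, $|\langle g,h'\rangle|\le\|g_{U_{j_n}}\|\|h\|=o(\sqrt kN)$.

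*Step 2 (The weighted $\ell_1$ budget).* Outside $U_j$ we have $h_i''=y_i$, which is zero or has the strict sign of $a_i$. Since $Ah''=\xi-Ah'-r(y)$, (7) gives

$$\sum_i|a_ih_i''|=\langle\hat r,Ah''\rangle\le\|\xi-Ah'\|\le(1+o(1))\,\delta\sqrt k\,\nu_0.\tag{8}$$

The sign condition also gives $(g_i-\theta a_i/\delta)h_i''\le f_ih_i''$. Therefore, for each fixed $\theta$,

$$\langle g,h\rangle\le\theta\sqrt k\,\nu_0+\langle f,h''\rangle+o(\sqrt kN).\tag{9}$$

*Step 3 (Removing the correlations).* Put $H:=\delta^{-1/8}$. Let $\tilde f_i:=f_i$ if $i\in J$, $i$ has no neighbor in $J$, and $|g_i|\le H$. Let $\tilde f_i:=0$ otherwise.

If $f_i\ne0$ and $|g_i|\le H$, then $|a_i|\le H\delta/\theta$, so $i\in J$ for large $n$. By (6) and Markov's inequality,

$$\|f-\tilde f\|^2\le\sum_{|g_i|>H}g_i^2+O(H^2k\delta^{1/2})=o(k).$$

The support of $\tilde f$ contains no edge, so $\|\tilde f\|_\Sigma=\|\tilde f\|\le\|f\|$. The vector $(\Sigma-I)\tilde f$ vanishes on $J$, and its entries are bounded by $\Delta H$. Consequently,

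$$\langle\tilde f,h''\rangle=\langle\tilde f,\Sigma h''\rangle-\langle(\Sigma-I)\tilde f,h''\rangle\le\|f\|\rho_0+\Delta H\delta^{-3/4}\sum_i|a_ih_i''|.$$

By (8), the last term is $O(\delta^{1/8}\sqrt kN)$. Together with (5) and (9), this yields

$$\langle g,h\rangle\le\sqrt k\Big(\theta\nu_0+\rho_0\sqrt{\tfrac2{3\pi\theta}}+o(N)\Big).$$

By homogeneity and Dini's theorem, a fixed finite set of values of $\theta$ approximates the infimum in (4) to within any prescribed multiple of $N$. Take $\nu:=\min\{\nu_0,N\}$ and $\rho:=(N^2-\nu^2)^{1/2}$. These differ from $\nu_0,\rho_0$ by $o(N)$, which proves (i).

*Step 4 (Sparse vectors).* For a constant $H_0$, apply Lemma 3(iii) to the two halves of $W\cap\{|g|>H_0\}$. Since $|a|\le\delta|g|/\theta$ on $W$, we get

$$\|f_{\operatorname{supp}y}\|^2\le H_0^2\,|\operatorname{supp}y|+k\Big(\theta^{-1}\,\mathbb E\big[|g_1|^3\mathbf 1_{|g_1|>H_0}\big]+o(1)\Big).$$

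Use $\langle f,h''\rangle\le\|f_{\operatorname{supp}y}\|\sqrt\Delta\,N$ in (9). Choosing first $\theta$ small, then $H_0$ large, and then $c_\varepsilon$ small proves (ii). □

### 3.3 A single cell attains the bound

**Definition 2** A *pilot* is a vector $y^0\in K$, computed from the training data and possibly from $(\beta,\sigma)$, such that

$$\|y^0-\beta\|=o(\sigma),\qquad\|r(y^0)\|^2=(1+o(1))n\sigma^2,\qquad\alpha|y_i^0|\le o(1)\,|A_i^\top r(y^0)|,$$

where the last bound is uniform in $i$.

Pilots exist. Choose $\alpha'$ with $\alpha=o(\alpha')$ and $\alpha'(1+\|\beta\|/\sigma)=o(n)$. Let $y^0$ be the ridge estimator with parameter $\alpha'$ on $U=\operatorname{supp}\beta$. Then $A_i^\top r(y^0)=\alpha'y_i^0$ on $U$, and

$$(y^0-\beta)_U=(A_U^\top A_U+\alpha'I)^{-1}(\sigma A_U^\top\xi-\alpha'\beta_U).$$

Since $\|A_U^\top\xi\|=O(\sqrt{n|U|})$, the three properties follow from (7).

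**Proposition 6** *Let $y^0$ be a pilot or the zero vector, let $\nu:=N(y^0)$, and fix $\rho,\varepsilon>0$. With high probability, some $y\in\mathcal C(y^0)$ agrees with $y^0$ on $\operatorname{supp}\beta$ and satisfies*

$$N(y)\le\nu\big(\sqrt{1+\rho^2}+\varepsilon\big),\qquad\langle g,y-\beta\rangle\ge\sqrt{m_*}\,\nu\,\big(w(1,\rho)-\varepsilon\big).$$

*Proof* Put $r^0:=r(y^0)$ and $\hat r:=r^0/\|r^0\|$. In both cases, $\|r^0\|=(1+o(1))\nu\sqrt n$. We construct a perturbation of $y^0$ that shortens the residual without rotating it.

*Step 1 (The perturbation).* Fix a small $\eta>0$, and define $\theta$ by $6\pi\theta^3(1-\eta)^2=\rho^2$. By (5), the vector $\bar z:=\nu\rho f/\|f\|$ satisfies

$$\frac{\langle a,\bar z\rangle}{\nu\sqrt n}\to1-\eta,\qquad\frac{\langle g,\bar z\rangle}{\nu\sqrt{m_*}}\to(1-\eta)^{1/3}w(1,\rho).$$

For $\kappa>0$, truncate the wedge to

$$W_\kappa:=W\cap\{|a|>\kappa\delta,\ |g-\theta a/\delta|>\kappa,\ |g|<1/\kappa\}.$$

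This is again a union of two simple sets. Put $I:=\{i\notin\operatorname{supp}\beta\mid X_i\in W_\kappa\}$ and $z:=\nu\rho f_I/\|f_I\|$, extended by zero outside $I$.

By Lemma 3(iii), the sums in (5) restricted to $I$ also converge, since the $o(n)$ deleted indices contribute $o(1)$. By dominated convergence, their limits tend to those in (5) as $\kappa\to0$. We can therefore fix $\kappa$ so that, with high probability,

$$0\le\langle a,z\rangle\le(1-\eta/2)\nu\sqrt n,\qquad\langle g,z\rangle\ge\nu\sqrt{m_*}\,(1-\eta)\,w(1,\rho).\tag{10}$$

Moreover, $|z_i|\asymp\nu/\sqrt k$ on $I$. Here and below, constants may depend on $\rho,\eta,\kappa$.

*Step 2 (Keeping the residual direction).* Let $u\perp\hat r$ be a unit vector in $\mathbb R^n$. Under $\gamma$, the form $\langle(u,0),\cdot\rangle$ is independent of $(a,g)$. Thus Lemma 3(iii) and Lemma 3(ii), respectively, give

$$\sum_{i\in I}f_i\langle u,A_i\rangle=o(k),\qquad\#\{i\in I\mid\langle u,A_i\rangle>1\}\ge ck,$$

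uniformly in $u$. The deleted indices change the first sum by $o(n)$, by (7), and the count by $o(n)$.

Let $Q$ be the orthogonal projection onto $\hat r^\perp$. The first estimate gives $\|QAz\|=o(\nu\sqrt k)$. The convex set $QA_I[-1,1]^I$ has support function $\sum_{i\in I}|\langle u,A_i\rangle|$ on $\hat r^\perp$. By the second estimate, it contains the ball of radius $ck$ in $\hat r^\perp$.

Hence we can change each entry of $z$ on $I$ by $o(\nu/\sqrt k)$ to obtain a vector $z'$ with $QAz'=0$. In particular, $z_i'=(1+o(1))z_i$. All terms $a_iz_i$ and $g_iz_i$ are nonnegative, so both sums in (10) change by a factor $1+o(1)$.

*Step 3 (Feasibility).* Put $y:=y^0+z'$. Since $Az'=\langle a,z'\rangle\hat r$, we have $r(y)=sr^0$ with $s\in[\eta/3,1]$. Each of $y_i^0$ and $z_i'$ is zero or has the sign of $a_i$. For $i\in I$, the conditions $\alpha=o(n)$ and $|a_i|>\kappa\delta$ give

$$\alpha|z_i'|=o(n\nu/\sqrt k)=o(\nu\sqrt n\,\delta)=o(|A_i^\top r^0|).$$

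Together with Definition 2, this gives $\alpha|y_i|\le s|A_i^\top r^0|$ for all $i$. Thus $y\in\mathcal C(y^0)$.

*Step 4 (The two bounds).* For large $n$ we have $I\subset J$, so (6) gives $\|z'\|_\Sigma^2=(1+o(1))\nu^2\rho^2$.

We also have $\langle z',\Sigma(y^0-\beta)\rangle=o(\nu^2)$. For a pilot this is immediate. For $y^0=0$, it holds because $\Sigma\beta$ has $o(n)$ nonzero entries and norm $O(\nu)$, while $\|z'\|_\infty=O(\nu/\sqrt k)$. Therefore $N(y)^2=(1+o(1))\nu^2(1+\rho^2)$.

Finally, $\langle g,y^0-\beta\rangle=O(\nu)$ by independence. The second bound follows from (10) when $\eta$ is small. □

### 3.4 Proof of Theorem 4

Assume first that $\tau>0$, and define

$$\Psi(\nu,\rho):=\sqrt{\nu^2+\rho^2}-\tau^{-1/2}w(\nu,\rho).$$

We have $By-d=Gz(y)$, where

$$G:=[B\Sigma^{-1/2},\ \xi'],\qquad z(y):=(\Sigma^{1/2}(y-\beta),-1).$$

The matrix $G$ is standard Gaussian and independent of the training data, and $\|z(y)\|=N(y)$. We apply Lemma 2 conditionally on the training data. For a compact set $Y\subset K$ determined by these data, the auxiliary value is

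$$\frac{V'}{\sqrt m}=\min_{y\in Y}\Big((1+o(1))N(y)-\frac{\langle g,y-\beta\rangle}{\sqrt m}\Big)_+.\tag{11}$$

Propositions 6 and 5(i) now give the following two statements.

**(U)** Let $y^0$ be a pilot or zero, and fix $\rho,\varepsilon>0$. With high probability, the convex set $\{y\in\mathcal C(y^0)\mid y=y^0\text{ on }\operatorname{supp}\beta\}$ contains a point with

$$\|By-d\|\le\sqrt m\,N(y^0)\,\big(\Psi(1,\rho)+\varepsilon\big)_+.$$

**(L)** Fix a closed set $T\subset[1,\infty)$ and $s,\varepsilon>0$. Suppose that $\Psi(\nu,\rho)\ge s+\varepsilon(\nu^2+\rho^2)^{1/2}$ whenever $\nu\ge1$, $\rho\ge0$ and $\nu^2+\rho^2\in T$. Then, with high probability, $\|By-d\|\ge s\sqrt m$ for all $y\in K$ with $N(y)^2\in T$.

*Part (ii).* For $\tau>1$, the function $\Psi$ is positively homogeneous and satisfies

$$\Psi(\nu,\rho)\ge(1-\tau^{-1/2})\sqrt{\nu^2+\rho^2}.\tag{12}$$

Its minimum over $\nu\ge1$, $\rho\ge0$ is therefore attained, and only with $\nu=1$. The function $\Psi(1,\cdot)$ is strictly convex. Writing its minimizer as $\sqrt\chi$, the first-order condition is

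$$\tau^{-1/2}w(1,\sqrt\chi)=\frac{3\chi}{2\sqrt{1+\chi}}.$$

This gives (3) and the minimum value $\Psi_*=(1-\chi/2)/\sqrt{1+\chi}$. For $\tau=\infty$ we have $\chi=0$.

By (U) with a pilot, $\min_K\|By-d\|\le(\Psi_*+o(1))\sqrt m$. By (12) and (L) with $T=[1,\infty)$, the matching lower bound holds.

Now take $T=\{x\ge1\mid|x-1-\chi|\ge\varepsilon\}$. On the corresponding set, the infimum of $\Psi$ exceeds $\Psi_*$. By (12), statement (L) applies with some $s>\Psi_*$. Hence, with high probability, no bilevel solution has $N(y)^2\in T$. This proves both limits.

If $\tau<\infty$, then $\Psi_*<1$. Choose $\varepsilon>0$ with $1-2\varepsilon>\Psi_*$, and apply (11) to $Y=\{y\in K\mid|\operatorname{supp}y|\le c_\varepsilon k\}$. By Proposition 5(ii) and Lemma 2, $\min_Y\|By-d\|\ge(1-2\varepsilon)\sqrt m$ with high probability. Thus $Y$ contains no bilevel solution. Since $k\asymp m$, the support bound follows.

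*Part (i).* If $\nu\ge1$ and $\nu^2+\rho^2\le2$, then $\rho\le\nu$, and so

$$w(\nu,\rho)\le(27/32)^{1/6}\sqrt{\nu^2+\rho^2}.$$

Since $(27/32)^{1/3}<0.95$, statement (L) shows that for $\tau\ge0.95$, with high probability,

$$\|By-d\|\ge c\sqrt m\quad\text{for all }y\in K\text{ with }\|y-\beta\|_\Sigma\le1.\tag{13}$$

Given any $\tau\in[0,1)$, append independent validation samples so that the ratio tends to some $\tau'\in(\max\{\tau,0.95\},1)$. For the enlarged sample, $\Psi(1,\sqrt2)=\sqrt3\,(1-\tau'^{-1/2})<0$. By (U), some $y\in\mathcal C(0)$ vanishes on $\operatorname{supp}\beta$ and interpolates the enlarged sample. It then interpolates the original sample, and (13) gives $\|y-\beta\|_\Sigma>1$.

Given $B$, the vector $d$ has a density. Almost surely it lies in the span of no $m-1$ columns of $B$. Every interpolating vector therefore has at least $m$ nonzero entries.

*Part (iii).* Parts (i) and (ii) cover $\tau\ne1$. If $\tau=1$, then $\Psi(1,\sqrt2)=0$, and (U) with a pilot gives $\min_K\|By-d\|=o(\sqrt m)$. By (13), every bilevel solution has $\|y-\beta\|_\Sigma>1$ with high probability. □

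## 4 On the global solution of the bilevel problem

### 4.1 Reduction to one convex quadratic program

The upper bounds in the preceding proof used a single cell. They therefore prove the following statement.

**Corollary 7** *Under the hypotheses of Theorem 4, let $\bar y$ solve the convex quadratic program*

$$\min\{\|By-d\|^2\mid y\in\mathcal C(y^0)\},$$

*which has $p$ variables and $2p$ linear constraints.*

*(i) If $\tau<1$ and $y^0=0$, then $\lambda(\bar y)$ is an exact global minimizer of (2) with high probability.*

*(ii) If $\tau>1$ and $y^0$ is a pilot, then $\Phi(\lambda(\bar y))=(1+o(1))\min\Phi$.*

Part (i) requires no knowledge of $\beta$, $\sigma$ or $\Sigma$. In part (ii), any scalar elastic net that satisfies the first two conditions of Definition 2 is a pilot, provided that its $\ell_1$ weight is much larger than $\alpha\|y^0\|_\infty$.

### 4.2 Stationary points without gradient starvation

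We now turn to local methods. By Lemma 1, problem (2) is equivalent to minimizing the smooth function $\widetilde\Phi(t):=\frac12\|By(t)-d\|^2$ over the unit cube. Its stationarity gap is

$$\operatorname{gap}(t):=\max_{t'\in[0,1]^p}\langle\nabla\widetilde\Phi(t),t-t'\rangle.$$

We call $\lambda$ *stationary* if $\Phi(\lambda')\ge\Phi(\lambda)-o(\|\lambda'-\lambda\|)$ as $\lambda'\to\lambda$ in $\mathbb R^p_+$. The next result is nonasymptotic and needs no model for the responses.

**Theorem 8** *Let Assumption 1 hold with $\ell:=n+m\le p$. There is $C_0=C_0(\Delta)$ such that the following holds with probability at least $1-Ce^{-\ell}$. Let $b\ne0$, $d$ and $\alpha>0$ be arbitrary, put $\vartheta:=1+\|d\|/\|b\|$, and suppose that*

$$C_0\vartheta^3\alpha\le p,\qquad C_0\vartheta^2\,\ell\log^3(ep/\ell)\le(\alpha p^2)^{1/3}.\tag{14}$$

*Then:*

*(i) $\operatorname{gap}(t)\ge p^{-6}\|b\|\,\|By(t)-d\|$ for all $t\in[0,1]^p$.*

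*(ii) Every tight stationary $\lambda$ is a global minimizer of (2), and $\Phi(\lambda)=0$.*

*(iii) For an absolute constant $C_1$, projected gradient descent on $\widetilde\Phi$ with step size $p^{-C_1}\|b\|^{-2}$ satisfies $\widetilde\Phi(t^{j+1})\le(1-p^{-C_1-13})\,\widetilde\Phi(t^j)$ from every starting point.*

Suppose that $m\asymp n$ and $\|d\|=O(\|b\|)$. For $\alpha=1$, the choice made in [1], condition (14) holds when $p\ge Cn^{3/2}\log^{9/2}n$. For $\alpha\asymp n$, it holds when $p\ge Cn$.

*Proof* We work on the event of Lemma 3 for $X_i:=(A_i,B_i)$. Put $\varphi_0:=(\alpha/p)^{1/3}$. By (14),

$$\varphi_0\le\epsilon,\qquad\ell\Lambda^3\le\epsilon^2p\varphi_0,\qquad\text{where }\epsilon:=C_0^{-1/3}/\vartheta.\tag{15}$$

*Step 1 (The adjoint system).* Fix $t$, and write $r:=r(y(t))$ and $e:=By(t)-d$. For (i) we may assume $e\ne0$. Define

$$v:=(I+AD_tA^\top)^{-1}AD_tB^\top e,\qquad R:=(r,0),\qquad Z:=(-v,e).$$

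Differentiation gives

$$\partial_i\widetilde\Phi(t)=\alpha^{-1}\langle X_i,R\rangle\langle X_i,Z\rangle.$$

Let $u$ and $\zeta$ be the linear forms given by $R/\|R\|$ and $Z/\|Z\|$, with values $u_i,\zeta_i$ at $X_i$. Let $\varphi\in(0,\pi)$ be the angle between $R$ and $Z$. The equations $y(t)=D_tA^\top r$ and $v=AD_t(B^\top e-A^\top v)$ yield

$$\sum_it_iu_iX_i=\frac{\alpha\,(b-r,\ d+e)}{\|r\|},\qquad\sum_it_i\zeta_iA_i=\frac{\alpha v}{\|Z\|}.\tag{16}$$

In this proof, let $W$ be the double wedge $\{u\zeta<0\}$, which has measure $\varphi/\pi$. Then

$$\operatorname{gap}(t)=\alpha^{-1}\|r\|\|Z\|\,\Gamma,\qquad\Gamma:=\sum_i|t_i-\mathbf 1_W(X_i)|\,|u_i\zeta_i|.$$

We suppose that $\Gamma\le\alpha p^{-3}$ and derive a contradiction.

*Step 2 (The angle has order $\varphi_0$).* Let $\mu$ and $\omega$ be the unit vectors along the sum and the difference of $R/\|R\|$ and $Z/\|Z\|$. They are orthogonal. Viewing them as linear forms,

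$$u=\cos(\varphi/2)\mu+\sin(\varphi/2)\omega,\qquad\zeta=\cos(\varphi/2)\mu-\sin(\varphi/2)\omega.$$

Polar coordinates give

$$\int_W\mu^2d\gamma=\frac{\varphi-\sin\varphi}\pi,\qquad\int_W\omega^2d\gamma=\frac{\varphi+\sin\varphi}\pi,\qquad\int_W\mu\omega\,d\gamma=0.\tag{17}$$

On $W$ we have $|u|+|\zeta|=|u-\zeta|\le\varphi|\omega|$. Thus $u/\varphi$, $\zeta/\varphi$ and $(u+\zeta)/\varphi$ are bounded there by $|\omega|$. By (15), each half of $W$ has $\operatorname{Err}\le2\epsilon p\max\{\varphi,\varphi_0\}$.

Taking the inner product of the second identity in (16) with $r/\|r\|$ gives $\sum_it_iu_i\zeta_i=-\alpha\cos\varphi$. By Lemma 3(iii) and (17),

$$\alpha\cos\varphi+\Gamma=\sum_{X_i\in W}|u_i\zeta_i|=\frac p\pi(\sin\varphi-\varphi\cos\varphi)+O\big(\epsilon p\varphi^2\max\{\varphi,\varphi_0\}\big).$$

Here $\sin\varphi-\varphi\cos\varphi\asymp\varphi^3$ on $(0,\pi)$, and $\alpha=p\varphi_0^3$. If $\varphi\ge\varphi_0$, the identity gives $cp\varphi^3\le2\alpha$. If $\varphi\le\varphi_0$, it gives $\alpha/2\le Cp\varphi^2\varphi_0$. Hence $\varphi\asymp\varphi_0$, with constants independent of $C_0$ once $C_0$ is large. In particular, $\varphi\ge1/p$ and $\alpha\le C\epsilon p\varphi^2$.

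*Step 3 (Two sums of different size).* Let $\hat b:=b/\|b\|$, and define

$$Y_1:=\sum_it_iu_i\langle\omega,X_i\rangle,\qquad Y_2:=\sum_it_i(u_i+\zeta_i)\langle\hat b,A_i\rangle.$$

We claim that replacing $t_i$ by $\mathbf 1_W(X_i)$ changes each sum by at most $C\epsilon p\varphi^2$.

Let $I_0:=\{i\mid\min(|u_i|,|\zeta_i|)\le1/p\}$. By Lemma 3, $|I_0|\le C\ell\Lambda^2$ and $\|X_{I_0}\|^2\le C\ell\Lambda^3$. On $I_0$, both $|u_i|$ and $|\zeta_i|$ are at most $\varphi(1+|\langle\omega,X_i\rangle|)$. These indices therefore contribute at most $C\varphi\ell\Lambda^3\le C\epsilon p\varphi^2$.

Outside $I_0$, the differences $|t_i-\mathbf 1_W(X_i)|$ sum to at most $p^2\Gamma$. Each is multiplied by a factor of size at most $2\|X_i\|^2\le Cp$. These indices contribute at most $C\alpha$, which proves the claim.

By (17),

$$\int_Wu\omega\,d\gamma\ge\frac{\varphi^2}{\pi^2},\qquad\Big|\int_W(u+\zeta)\langle(\hat b,0),\cdot\rangle\,d\gamma\Big|\le C\varphi^3.$$

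The second bound holds because $u+\zeta=2\cos(\varphi/2)\mu$, so only the $\mu$-component of $(\hat b,0)$ contributes. Lemma 3(iii) now gives

$$Y_1\ge(\pi^{-2}-C\epsilon)\,p\varphi^2,\qquad Y_2\le C\epsilon p\varphi^2.\tag{18}$$

*Step 4 (The contradiction).* We have $\|b-r\|\le\|b\|$ by Lemma 1, and $\langle\omega,(0,e)\rangle\le0$ by the definition of $\omega$. Hence (16) gives

$$Y_1\le\frac{\alpha(\|b\|+\|d\|)}{\|r\|},\qquad Y_2\ge\frac{\alpha\|b\|}{\|r\|}-2\alpha.$$

It follows that $Y_1\le\vartheta(Y_2+2\alpha)\le CC_0^{-1/3}p\varphi^2$. This contradicts (18) for large $C_0$.

Therefore $\Gamma>\alpha p^{-3}$, and $\operatorname{gap}(t)\ge p^{-3}\|r\|\|e\|$. Since $\alpha p^2\ge C_0^3$, we also have

$$\|r\|\ge\frac{\|b\|}{1+Cp/\alpha}\ge p^{-3}\|b\|.$$

This proves (i).

*Step 5 (Consequences).* Let $\lambda$ be tight and stationary, and write $S(\lambda)=y(t)$. The map $t'\mapsto\lambda(y(t'))$ is Lipschitz and takes the value $\lambda$ at $t$. Its composition with $\Phi$ is $\widetilde\Phi$. Hence $\widetilde\Phi(t')\ge\widetilde\Phi(t)-o(\|t'-t\|)$, so $\operatorname{gap}(t)=0$. Part (ii) follows from (i).

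For (iii), note that $\alpha^{-1}\le p^2$, $\|X\|\le p$, $\|d\|\le p\|b\|$ and $\|(I+AD_tA^\top)^{-1}\|\le1$. The first two derivatives of $\widetilde\Phi$ are therefore bounded on the cube by $M:=p^{C_1}\|b\|^2$, for an absolute constant $C_1$. A projected gradient step with step size $1/M$ minimizes the resulting quadratic upper model. Restricting this model to the segment from $t$ to a point attaining the gap shows that the decrease is at least

$$\max_{0\le s\le1}\Big\{s\operatorname{gap}(t)-\tfrac12Mps^2\Big\}=\frac{\operatorname{gap}(t)^2}{2Mp}\ge p^{-C_1-13}\,\widetilde\Phi(t).\qquad\square$$

**Remark 2** (The role of starvation) Tightness cannot be dropped from Theorem 8(ii). If $\lambda_i>\|A_i\|\|b\|$, then $S(\lambda)_i=0$ whatever the other weights are. Fix such weights outside a set $U$, and minimize over the remaining ones. The result is a local minimizer of $\Phi$ whose model is supported in $U$. For $U=\operatorname{supp}\beta$, it has no false positives.

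In contrast, under (14) and with noisy responses, every tight stationary point interpolates and so selects at least $m$ features. In this regime, a method that returns a sparser model has either stopped early or is still starving some coordinates.

## 5 Conclusions and future work

For Gaussian designs with $p\gg n$, the $p$ weights of the elastic net can fit $(1+o(1))(3np^2/\pi^2)^{1/3}$ validation samples, and no more. The same quantity determines the limiting errors of the bilevel solutions.

The results support the optimization thesis of [1]: under (14), removing gradient starvation leaves only global minimizers. They also show that global minimizers do not recover a sparse support under a fixed-proportion split. In the regime studied here, support recovery must therefore come from the algorithm or from restrictions on the weights.

Our analysis covers the squared loss and a single hold-out set. It does not give the limiting errors when $p/n$ stays bounded, as it does in the regression experiments of [1]. Theorem 8 covers only part of the interpolation regime, and we have not optimized its rate. The exact boundary for spurious stationary points remains open, as do the thresholds for the logistic loss and for cross-validation.

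## Appendix A Proof of Lemma 3

It suffices to treat one class of independent vectors and to sum over the classes. We keep the notation $q$ for the size of the class.

*Part (i).* The singular values of a standard Gaussian $\ell\times j$ matrix lie between $\sqrt\ell-\sqrt j-s$ and $\sqrt\ell+\sqrt j+s$ with probability at least $1-2e^{-s^2/2}$ [16, Theorem II.13]. Taking $s^2=2\ell$ bounds $\|X\|$.

For submatrices with $j$ columns, take $s^2=2(j\log(eq/j)+j+\ell)$ and use a union bound over all $j$ and all subsets. Since $j\log(eq/j)\le C(\ell+j)\Lambda$, this proves (i).

*Part (ii).* We use the relative Vapnik–Chervonenkis inequalities [17, Theorem 5.1]. Suppose that a family of sets has shatter coefficient at most $\mathsf S$ on $2q$ points. Let $n_P$ be the number of sample points in $P$, and put $\mathsf L:=\log(4\mathsf S)+\ell$. With probability at least $1-2e^{-\ell}$, all sets in the family satisfy

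$$|n_P-q\gamma(P)|\le2\sqrt{\mathsf L\,\max\{n_P,q\gamma(P)\}}.$$

For intersections of at most five half-spaces, Sauer's lemma gives $\mathsf L\le C\ell\Lambda$. Solving the inequality yields

$$|n_P-q\gamma(P)|\le C\Big(\sqrt{p\gamma(P)\ell\Lambda}+\ell\Lambda\Big),\tag{A1}$$

which implies (ii).

*Part (iii).* By polarization, we may assume $u=u'$. Put $H^2:=C_2\Lambda$, with $C_2$ large. By (i), fewer than $\ell$ indices satisfy $\|\Pi X_i\|>H$, since any $\ell$ of them would give

$$\ell H^2<2\|X_I\|^2\le C\ell\Lambda.$$

By (i) again, these indices contribute at most $C\ell\Lambda$ to the sum of $u(X_i)^2$ over $P$. The corresponding part of $q\int_Pu^2d\gamma$ is at most $q(H^2+2)e^{-H^2/2}\le C\ell\Lambda$. We may therefore replace $u^2$ by

$$\min\{u^2,H^2\}=\int_0^H2s\,(\mathbf 1_{u>s}+\mathbf 1_{u<-s})\,ds.$$

Apply (A1) to the sets $P\cap\{\pm u>s\}$, whose measures are at most $\gamma(P)$, and integrate over $s$. The resulting error is at most

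$$CH^2\Big(\sqrt{p\gamma(P)\ell\Lambda}+\ell\Lambda\Big)\le C\operatorname{Err}(P).\qquad\square$$

## References

[1] Pérez-Aros, P., Vilches, E., Villacís, D.: A variational analysis approach for bilevel hyperparameter optimization with sparse regularization. Preprint

[2] Bertrand, Q., Klopfenstein, Q., Massias, M., Blondel, M., Vaiter, S., Gramfort, A., Salmon, J.: Implicit differentiation for fast hyperparameter selection in non-smooth convex learning. Journal of Machine Learning Research **23**(149), 1–43 (2022)

[3] Lorraine, J., Vicol, P., Duvenaud, D.: Optimizing millions of hyperparameters by implicit differentiation. In: International Conference on Artificial Intelligence and Statistics, pp. 1540–1552 (2020)

[4] Bao, F., Wu, G., Li, C., Zhu, J., Zhang, B.: Stability and generalization of bilevel programming in hyperparameter optimization. arXiv:2106.04188

[5] Feng, J., Simon, N.: An analysis of the cost of hyper-parameter selection via split-sample validation, with applications to penalized regression. arXiv:1903.12297

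[6] Le, T.Q., Nguyen, A.T., Nguyen, V.A.: Provably data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2602.02406

[7] Nguyen, A.T., Nguyen, V.A.: Tight bounds for data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2608.17343

[8] Červinka, M.: Cardinality-constrained bilevel hyperparameter learning with feature-wise penalties: optimal value and local minimizers. arXiv:2612.50552

[9] Chamberlain, G., Leamer, E.E.: Matrix weighted averages and posterior bounds. Journal of the Royal Statistical Society, Series B **38**(1), 73–84 (1976)

[10] Gordon, Y.: On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In: Geometric Aspects of Functional Analysis. Lecture Notes in Mathematics, vol. 1317, pp. 84–106. Springer, Berlin (1988)

[11] Stojnic, M.: A framework to characterize performance of LASSO algorithms. arXiv:1303.7291

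[12] Thrampoulidis, C., Oymak, S., Hassibi, B.: Regularized linear regression: a precise analysis of the estimation error. In: Conference on Learning Theory, pp. 1683–1709 (2015)

[13] Kabluchko, Z.: Face numbers of high-dimensional Poisson zero cells. Proceedings of the American Mathematical Society **151**, 401–415 (2023)

[14] Sharma, D.: Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887

[15] Xiao, Q., Chen, T.: Unlocking global optimality in bilevel optimization: a pilot study. arXiv:2408.16087

[16] Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol. I, pp. 317–366. North-Holland, Amsterdam (2001)

[17] Boucheron, S., Bousquet, O., Lugosi, G.: Theory of classification: a survey of some recent advances. ESAIM: Probability and Statistics **9**, 323–375 (2005)
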